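# A Control Theoretic Approach to Game Design with Two Symmetric Prices: Efficiency Limits under Gradient Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies game design when all players must face the same tariff. The tariff combines two pricing functions that are fixed in advance. Its two coefficients, the prices, may vary in time and take either sign, and are bounded by $A$. The $N$ players are price-taking and follow continuous-time gradient play. Social welfare is strongly concave with an inner maximum, which constant prices generally cannot support when $N>2$. For a suitable pair of functions, time-varying prices are shown to hold play arbitrarily close to this maximum as $A\to\infty$, with measured total welfare as the only feedback. This holds from nearby initial states for almost every location of the optimum. If the learning rates are distinct, it holds for every location and from every compact superlevel set of welfare.

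The limits of such designs are then determined for fixed $N$ and $A\to\infty$. For generic optima and marginal utilities, the least welfare loss that can be maintained at all late times is $\Theta(A^{-2/D})$, where $D$ is the derived length of the price vector fields, assumed finite and positive. Every pair of smooth pricing functions has $D\ge\sqrt{2\log_2N}-3$. The pair $y,\ \log\Gamma(y+2)$ attains this bound almost everywhere, up to an additive $O(\log\log N)$. On time average, this pair loses $O(A^{-2/3})$ for every $N$, and no larger exponent is possible for all $N$.

## I. Introduction

Pricing is the standard tool for steering selfish users of a shared system toward an efficient outcome. When users affect one another, each must in general be charged a different price. Many operators cannot do this. They can broadcast one tariff to everybody, and they can change it over time. It is therefore natural to ask *how far variation in time can replace discrimination between players*.

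Alpcan, Pavel and Stefanovic [1] formulated game design as a control problem. For their class of games, $N$ individual prices place the Nash equilibrium at any feasible target, while **symmetric pricing** is not sufficient in general. They also stated a Lie bracket condition for the reachability of gradient play, although brackets are not needed once every player has an individual price. Later work on adaptive incentives [2]–[4] has reduced what the designer must know, but retains player-specific incentives. This agrees with Tinbergen's rule that $N$ targets require $N$ instruments [5].

In nonlinear control, on the other hand, a few common inputs are known to steer large ensembles [6]–[8], and oscillating inputs can perform extremum seeking in underactuated systems [9]. These results suggest that symmetric prices can work, but not at what cost. The classical quantitative tool is the high-frequency approximation of Sussmann and Liu [10]. If brackets of length $r$ are needed, it achieves accuracy $\varepsilon$ with inputs of size $\varepsilon^{-(r-1)}$. This order is generically optimal when errors are measured in the sub-Riemannian distance [11]. Welfare, however, depends on the Euclidean distance to the optimum.

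The **main contribution** of this paper is a sharp relation between price amplitude and efficiency under symmetric pricing. For generic optima and marginal utilities, holding play within $\varepsilon$ of the optimum takes prices of size exactly $\Theta(\varepsilon^{-D})$. Here $D$, assumed finite, is the *nesting depth* of the brackets needed, rather than their length. The lower bound applies even if the price signal is chosen with full knowledge of the game. The upper bound is attained by a mechanism that measures only total welfare. For two pricing functions, the best possible $D$ is $(1+o(1))\sqrt{2\log_2N}$, whereas the classical exponent $r-1$ is at least of order $(\log N)^2$.

As an **additional contribution**, the time-average loss is analyzed. Whenever the brackets span, it can be made $O(A^{-2/3})$ with prices bounded by $A$. For any fixed number of prices, $2/3$ is the best exponent valid for all $N$.

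The treatment is restricted to **price-taking players who follow gradient play**, as in [1], and to strongly concave welfare with an inner maximum. Prices of both signs are used, and Section III shows that this is unavoidable for increasing pricing functions. All estimates concern a fixed game, and their constants depend on the game and on $N$.

Several ideas in the proofs are classical. The cancellation of errors by exact inverses in nested commutators is familiar from the Solovay–Kitaev construction [12]. The Appendix adapts the construction of privileged coordinates [13] to a different filtration. The mechanism is a direct search [14]. Growth by bracket length for vector fields on the line was studied in [15].

Section II presents the model, and Section III treats static design. Section IV develops the control results, which Section V turns into a mechanism with limited information. Section VI optimizes the pricing functions, and Section VII concludes.

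## II. Game Model and Problem Formulation

Each of $N\ge2$ players chooses an action $x_i$ in an open interval $I$. Let $\Omega=I^N$. The cost of player $i$ at time $t$ is

$$J_i=P_t(x_i)-U_i(x),\qquad P_t(y)=\sum_{l=1}^m\alpha_l(t)\,p_l(y).$$

The utilities $U_i$ may be non-separable. The pricing functions $p_l$ and the prices $\alpha_l$ are common to all players. The main case is $m=2$.

Player $i$ follows $\dot x_i=-k_i\,\partial J_i/\partial x_i$ with a constant learning rate $k_i>0$. In vector form,

$$\dot x=f(x)+\sum_{l=1}^m\alpha_l(t)\,g_l(x),\tag{1}$$

where $f_i=k_i\,\partial U_i/\partial x_i$ and $(g_l)_i=-k_i\,p_l'(x_i)$. A trajectory is a solution of (1) in $\Omega$ defined for all $t\ge0$.

**Assumption 1.** The functions $U_i$ and $p_l$ are $C^\infty$. The prices are measurable and satisfy $|\alpha_l(t)|\le A$ for some $A\ge1$.

**Assumption 2.** The welfare $\mathcal U=\sum_iU_i$ satisfies $\nabla^2\mathcal U\preceq-\mu\,\mathrm{Id}$ on $\Omega$ for some $\mu>0$, and attains its maximum at $\hat x\in\Omega$.

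The game need not be monotone, and the posted tariff need not be convex. The welfare loss $\Lambda(x)=\mathcal U(\hat x)-\mathcal U(x)$ satisfies

$$\frac\mu2|x-\hat x|^2\le\Lambda(x)\le\frac1{2\mu}|\nabla\mathcal U(x)|^2.\tag{2}$$

Define the **peak loss** and the **average loss** of a trajectory by

$$\Lambda_{\max}=\limsup_{t\to\infty}\Lambda(x(t)),\qquad \Lambda_{\rm avg}=\limsup_{T\to\infty}\frac1T\int_0^T\Lambda(x(t))\,dt.$$

**Problem 1.** How small can these losses be made with prices bounded by $A$? Which pricing functions, chosen before the game is known, are best?

Below, $c$ and $C$ denote positive constants that are independent of $A$ and may change from line to line.

## III. Static Design with Symmetric Prices

Let $\Delta_0(x)=\operatorname{span}\{g_1(x),\dots,g_m(x)\}$. Constant prices can make $\hat x$ a rest point of (1) if and only if

$$f(\hat x)\in\Delta_0(\hat x).\tag{3}$$

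For $m<N$ this confines $f(\hat x)$ to a proper subspace. Neither a single time-varying price nor nonnegative time-varying prices remove this restriction.

**Theorem III.1.** *Let $p_l'>0$ for all $l$. Suppose that for every $\varepsilon>0$ some bounded price signal has a trajectory that eventually stays within $\varepsilon$ of $\hat x$. If $m=1$, or if all these signals are nonnegative, then (3) holds.*

*Proof.* For $m=1$, let $y_i$ be a primitive of $1/(k_ip_1')$ evaluated at $x_i$. Then

$$\dot y_i-\dot y_j=\frac{\partial_iU_i(x)}{p_1'(x_i)}-\frac{\partial_jU_j(x)}{p_1'(x_j)}.$$

The left side has time average zero. Letting $\varepsilon\to0$ shows that the right side vanishes at $\hat x$, which is (3).

For nonnegative prices, average (1) over a sufficiently long and late interval. With $\bar\alpha_l$ the mean prices,

$$0=f(\hat x)+\sum_l\bar\alpha_lg_l(\hat x)+O\Big(\varepsilon\big(1+\textstyle\sum_l\bar\alpha_l\big)\Big).$$

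Every $g_l(\hat x)$ has a negative first component, so the $\bar\alpha_l$ stay bounded as $\varepsilon\to0$. Any limit point gives (3). ∎

### Example 1

For any $\hat x\in\Omega$ and $b\in\mathbb R^N$, with indices taken modulo $N$, let

$$U_i(x)=-\tfrac12(x_i-\hat x_i)^2+b_ix_i-b_{i+1}x_{i+1}.$$

This game is strongly monotone, and $\mathcal U=-\frac12|x-\hat x|^2$. The vector $f(\hat x)=(k_ib_i)_i$ is arbitrary. Hence static design fails for almost every $b$ when $m<N$. The genericity conditions on $\hat x$ and $f(\hat x)$ used below can also be met within this family.

## IV. Dynamic Control of Games with Symmetric Prices

A *formal bracket* $w$ is a rooted binary tree with leaves labeled in $\{1,\dots,m\}$. A leaf $l$ has height $0$ and vector field $Y_l=g_l$. The tree $w=[w_1,w_2]$ has height one more than the larger height of $w_1,w_2$. Its vector field is $Y_w=[Y_{w_1},Y_{w_2}]$, where $[Y,Z]=(\partial Z/\partial x)Y-(\partial Y/\partial x)Z$. Define

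$$\Delta_d(x)=\operatorname{span}\{Y_w(x):\operatorname{height}(w)\le d\},\qquad D(x)=\min\{d:\Delta_d(x)=\mathbb R^N\}.$$

The number $D(x)$ is the **derived length**, and is infinite if no such $d$ exists. Each set $\{x:D(x)\le d\}$ is open. If $r(x)$ is defined in the same way, with the number of leaves in place of the height, then $\log_2r\le D\le r-1$.

The results of this section do not use the special form of $f$ and $g_l$.

### A. Price Pulses

A *move* $(l,s)$ holds $\alpha_l=A\operatorname{sign}s$, with the other prices at zero, for time $|s|/A$. A **pulse** is a finite sequence of moves. Its *length* is $\sum|s|$, so its duration is its length divided by $A$.

The *map* $\Phi$ of a pulse is the composition of the flows $e^{sg_l}$. It describes the effect of the pulse when $f=0$. The *partial maps* are obtained by stopping the pulse at any intermediate time. Reversing the order and the signs of the moves gives the *reversed pulse*, whose map is exactly $\Phi^{-1}$.

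**Theorem IV.1.** *Let $g_1,\dots,g_m$ be vector fields on a Euclidean space, bounded together with all their derivatives. Let $w$ be a formal bracket of height at most $d$. There are two families of pulses, indexed by $\varepsilon\to0$, whose maps satisfy*

$$\Phi_w=\mathrm{id}+\varepsilon\,(Y_w+o(1))\tag{4}$$

*in every $C^k$ norm:*

*(a) **narrow pulses**, of length at most $8^d\varepsilon^{1-d}$, whose partial maps are $\mathrm{id}+O(\varepsilon)$ in $C^1$;*

*(b) **short pulses**, of length $o(1)$, whose partial maps are $\mathrm{id}+o(1)$ in $C^1$.*

*The reversed pulses have the same properties, with $-Y_w$ in (4).*

*Proof.* Let $\Phi=\mathrm{id}+a\tilde Y$ and $\Psi=\mathrm{id}+b\tilde Z$, where $a,b\to0$ and $\tilde Y\to Y$, $\tilde Z\to Z$ in every $C^k$. Then

$$\Psi\Phi-\Phi\Psi=b(\tilde Z\circ\Phi-\tilde Z)-a(\tilde Y\circ\Psi-\tilde Y)=ab\,([Y,Z]+o(1)).$$

The Jacobian of $(\Phi\Psi)^{-1}$ is $\mathrm{Id}+o(1)$ in every $C^k$. Applying this map to $\Psi\Phi$ and to $\Phi\Psi$ and subtracting gives

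$$\Psi^{-1}\Phi^{-1}\Psi\Phi=\mathrm{id}+ab\,([Y,Z]+o(1)).\tag{5}$$

Next, suppose that $na\to0$, and write $\Phi^j-\mathrm{id}=a\sum_{i<j}\tilde Y\circ\Phi^i$. As long as $\|\Phi^i-\mathrm{id}\|_{C^k}\le1$, the summands are uniformly bounded in $C^k$. Induction on $j$ gives $\|\Phi^j-\mathrm{id}\|_{C^k}\le C_kna$ for $j\le n$. Substituting this into the sum yields

$$\Phi^j=\mathrm{id}+ja\,(Y+o(1)),\quad\text{uniformly in }1\le j\le n.\tag{6}$$

The statements about a reversed pulse follow from those about the original. Indeed, $\Phi^{-1}=\mathrm{id}-a\tilde Y\circ\Phi^{-1}$, and each partial map of the reversed pulse is a partial map of the original composed with $\Phi^{-1}$.

(a) For a leaf $l$, use the move $(l,\varepsilon)$. For $w=[w_1,w_2]$, run the pulses of $w_1$ and $w_2$, then their two reversals, and repeat this cycle $\lceil1/\varepsilon\rceil$ times. By (5), one cycle has map $\mathrm{id}+\varepsilon^2(Y_w+o(1))$. Then (6) gives (4).

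Each level multiplies the larger length by at most $4\lceil1/\varepsilon\rceil\le8/\varepsilon$, which gives the length bound. A partial map is a composition of a power of the cycle, at most three complete subpulses, and one partial subpulse. By (6) and induction, each factor is $\mathrm{id}+O(\varepsilon)$ in $C^1$.

(b) If $w$ has $n$ leaves, use moves of size $\varepsilon^{1/n}$ at the leaves and a single cycle at each internal node. Repeated use of (5) gives (4). The number of moves is fixed, so the length and the deviation of the partial maps are $O(\varepsilon^{1/n})$. ∎

Although a narrow pulse can be very long, it does not amplify a bounded drift $f$. Let $\Phi_t$ be the partial map at time $t$ of either kind of pulse, and write the solution of (1) as $x(t)=\Phi_t(z(t))$. Then $\dot z=(\partial\Phi_t/\partial z)^{-1}f(\Phi_t(z))$. For small $\varepsilon$, this Jacobian and its inverse have norm at most $2$. Hence

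$$|x(t)-\Phi_t(x(0))|\le4\|f\|_\infty\,t.\tag{7}$$

### B. Limits on All Price Signals

Call $x$ **$d$-regular** if $\Delta_0,\dots,\Delta_{d-1}$ have constant dimension near $x$. Since ranks are bounded and lower semicontinuous, such points form an open dense set. The following result is proved in the Appendix.

**Proposition 1.** *Let $d\ge1$, let $\hat x$ be $d$-regular, and let the covector $\xi$ vanish on $\Delta_{d-1}(\hat x)$. There is a smooth function $h$ near $\hat x$ whose differential at $\hat x$ is $\xi$ and which satisfies*

$$\nabla h(x)\cdot g_l(x)=O(|x-\hat x|^d),\qquad l=1,\dots,m.$$

**Theorem IV.2.** *Let Assumptions 1 and 2 hold. Let $d\ge1$, let $\hat x$ be $d$-regular, and suppose that $f(\hat x)\notin\Delta_{d-1}(\hat x)$. There is $c>0$ such that, for all $A\ge1$, every trajectory under every price signal bounded by $A$ satisfies*

$$\Lambda_{\max}\ge cA^{-2/d},$$

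*and, if $d\ge2$,*

$$\Lambda_{\rm avg}\ge cA^{-\frac23-\frac2{3d}}.$$

*Proof.* Apply Proposition 1 with $\xi(f(\hat x))=1$, and put $e(t)=|x(t)-\hat x|$. On a closed ball of some fixed radius $r_0$ around $\hat x$, the function $h$ is $L$-Lipschitz, $|\dot x|\le CA$, and

$$\frac{d}{dt}h(x(t))\ge\frac12-CA\,e(t)^d.\tag{8}$$

If eventually $e\le\min\{r_0,(4CA)^{-1/d}\}$, then $h$ grows without bound on this ball, which is impossible. With (2), this proves the first bound.

For the second, take any $\rho>0$ with $\rho^2>2\Lambda_{\rm avg}/\mu$, and set $\tau=16L\rho$. By (2), some time interval of duration $3\tau$ has

$$\int e^2\le3\tau\rho^2.\tag{9}$$

Choose $s$ in its first third and $t$ in its last third with $e(s),e(t)\le2\rho$. Let $M=\min\{r_0,\max_{[s,t]}e\}$.

If $M\ge4\rho$, then $e$ passes from $M/2$ to $M$ inside the ball. This takes time at least $M/(2CA)$, and so contributes at least $M^3/(8CA)$ to (9). Consequently

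$$M\le CA^{1/3}\rho.\tag{10}$$

The same inequality holds trivially if $M<4\rho$.

If $M=r_0$, then (10) gives $\rho\ge cA^{-1/3}$. Otherwise the trajectory stays in the ball on $[s,t]$, and integrating (8) gives

$$\frac\tau4=4L\rho\ge h(x(t))-h(x(s))\ge\frac\tau2-3CA\,M^{d-2}\tau\rho^2.$$

By (10), this implies $1\le CA^{(d+1)/3}\rho^d$. In both cases $\rho^2\ge cA^{-2(d+1)/(3d)}$. Letting $\rho^2$ decrease to $2\Lambda_{\rm avg}/\mu$ completes the proof. ∎

## V. Game Design under Information Constraints

The pulses of Theorem IV.1 depend only on the formal bracket and on $\varepsilon$. They can therefore be used without knowing the utilities, the learning rates, the actions or the optimum. The only side information assumed here is an exact measurement of the current total welfare.

The **pulse mechanism** has parameters $d\ge1$ and $\eta\in(0,1]$. Its narrow version uses narrow pulses with $\varepsilon=8(\eta A)^{-1/d}$. Its short version uses short pulses with $\varepsilon=A^{-1/3}$. Time is divided into slots of duration $\eta\varepsilon$. For large $A$, every pulse of height at most $d$ fits into one slot, and prices are zero for the rest of that slot.

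A *trial* of a pulse takes two slots.

1. In the first slot, run the pulse.
2. If welfare fell during the first slot, run the reversed pulse in the second. Otherwise keep prices at zero.

A *sweep* consists of one trial of the pulse of each formal bracket of height at most $d$, and one trial of each reversal. The mechanism repeats sweeps forever.

**Theorem V.1.** *Let Assumptions 1 and 2 hold. Let $S=\{x\in\Omega:\Lambda(x)\le\Lambda_0\}$, with $\Lambda_0>0$, be compact, and suppose that $D$ is finite on $S$. Fix positive integers $d_0\ge\max_SD$ and $d\ge D(\hat x)$. For every sufficiently small $\eta$ there are $A_0$ and $C$ such that the following hold for $A\ge A_0$ and $x(0)\in S$.*

*(a) The narrow mechanism, run with parameter $d_0$ until time $1$ and with $d$ afterwards, gives $\Lambda_{\max}\le CA^{-2/d}$.*

*(b) The short mechanism with parameter $d_0$ gives $\Lambda_{\rm avg}\le CA^{-2/3}$.*

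*(c) Under either mechanism, the net payment of each player over any interval of duration $T$ is at most $C(T+1)$ in absolute value.*

*Proof.* The maximum of $D$ on $S$ is finite by compactness. Cut off $f$ and the $g_l$ outside a compact neighborhood of $S$ in $\Omega$, so that Theorem IV.1 and (7) apply. The trajectory will be shown to stay within $o(1)$ of $S$, where the cutoff has no effect.

Consider a sweep with parameter $d_0$ that starts at $x\in S$, and put $G=|\nabla\mathcal U(x)|$. A sweep has a fixed number of trials. By (4) and (7), the state is within $O(\varepsilon)$ of $x$ at the end of each slot, and within $o(1)$ of $x$ during the slots.

Take a trial with direction $v=\pm Y_w(x)$. Its first slot moves the state from $y$ to

$$y'=y+\varepsilon v+O(\eta\varepsilon)+o(\varepsilon).$$

The trial ends within $O(\eta\varepsilon)$ of whichever of $y,y'$ has the higher welfare. Its welfare gain is therefore at least

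$$\varepsilon\max\{0,\nabla\mathcal U(x)\cdot v\}-(C\eta+o(1))\,\varepsilon G-C\varepsilon^2,$$

where $C$ does not depend on $\eta$.

The vectors $Y_w(x)$ span $\mathbb R^N$ at every point of the compact set $S$. Hence some trial has $\nabla\mathcal U(x)\cdot v\ge cG$. Sum over the trials, choose $\eta$ small and then $A$ large, and apply (2). The loss $\Lambda^+$ after the sweep satisfies

$$\Lambda^+\le\Lambda-c_1\varepsilon\sqrt\Lambda+C_1\varepsilon^2,\tag{11}$$

with $c_1,C_1$ independent of $\eta$.

Let $K=2C_1/c_1$. If $\Lambda\ge K^2\varepsilon^2$, then (11) shows that $\sqrt\Lambda$ drops by at least $c_1\varepsilon/4$. Otherwise $\Lambda^+\le(K^2+C_1)\varepsilon^2$. Thus every sweep starts in $S$. After $O(1/\varepsilon)$ sweeps, all further sweeps start with $\Lambda\le(K^2+C_1)\varepsilon^2$, and hence within $O(\varepsilon)$ of $\hat x$. This transient takes time $O(\eta)$, which is less than $1$ for small $\eta$.

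(a) Narrow pulses keep the state within $O(\varepsilon)$ of the start of the sweep. So $\Lambda=O(\varepsilon^2)$ at all times after the transient. Fix a small sublevel set of $\Lambda$ on which $D\le d$. For large $A$, the state lies in this set at time $1$. Repeating the argument on this set with parameter $d$ gives $\Lambda_{\max}=O(A^{-2/d})$.

(b) A short pulse lasts at most $1/A$, and the loss is bounded while it runs. After the transient, the loss in the rest of each slot is $O(\varepsilon^2)$. Therefore

$$\Lambda_{\rm avg}\le C\varepsilon^2+\frac{C}{A\eta\varepsilon}=O(A^{-2/3}).$$

(c) Append the cumulative payments to the state through $\dot\pi_i=\sum_l\alpha_lp_l(x_i)$. After the same cutoff, Theorem IV.1 and (7) apply to the extended vector fields with the same pulses. Each complete slot changes $\pi_i$ by $O(\varepsilon)$ and lasts $\eta\varepsilon$. An incomplete slot changes it by $o(1)$. ∎

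*Remark 1.* Let $D=D(\hat x)$ be finite and positive. Suppose that $\hat x$ is $D$-regular and that $f(\hat x)$ lies outside the proper subspace $\Delta_{D-1}(\hat x)$. Theorems IV.2 and V.1 then show that **the optimal peak loss is $\Theta(A^{-2/D})$** for play that starts near $\hat x$. For given pricing functions, full knowledge of the game improves on the pulse mechanism by at most a constant factor.

## VI. Design of the Pricing Functions

It remains to make $D$ small. Put $u_l=p_l'$, and for functions on $I$ write $\{a,b\}=ab'-a'b$. Let $Q_w$ be the function obtained by evaluating the formal bracket $w$ on the $u_l$ with this operation. If $w$ has $n$ leaves, induction gives

$$(Y_w(x))_i=(-k_i)^n\,Q_w(x_i).\tag{12}$$

### A. A Bound for All Pricing Functions

**Theorem VI.1.** *For any $m\ge2$ smooth pricing functions, any learning rates and every $x\in\Omega$,*

$$D(x)\ge\sqrt{\frac{2\log_2N}{m-1}}-3.$$

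*If each $u_l$ is analytic and satisfies an algebraic differential equation, then $D(x)\ge c\log N-C$, with constants depending only on the pricing functions.*

*Proof.* A tree of height at most $d$ has at most $2^d$ leaves. By (12), $\dim\Delta_d(x)$ is at most $2^d$ times the dimension of the span of the corresponding functions $Q_w$.

Regard each $Q_w$ as a polynomial in the derivatives of the $u_l$. A linear relation among these polynomials that holds when $u_1\equiv1$, for all choices of the other functions, holds identically. Indeed, where $u_1\ne0$, a change of variable turns $u_1\,d/dy$ into $d/dy$ and preserves brackets. The case $u_1=0$ follows by continuity of polynomials. It therefore suffices to count the monomials in $u_l^{(j)}$, $l\ge2$, that occur when $u_1\equiv1$.

In each term of the expansion of $Q_w$, every internal node differentiates exactly one leaf below it. A leaf differentiated $j\ge1$ times receives a derivative from a node of height at least $j$. Such nodes lie at depth at most $d-j$, so there are fewer than $2^{d-j+1}$ of them. Thus $j\le d$, and the exponent of $u_l^{(j)}$ takes at most $2^{d-j+1}$ values. This is also true for $j=0$. Multiplying over $j$ and $l$ gives

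$$\log_2\dim\Delta_d(x)\le d+\tfrac12(m-1)(d+1)(d+2)\le\tfrac12(m-1)(d+3)^2,$$

which proves the first claim.

For the second, choose for each $u_l$ a differential equation of least order, and then of least degree in the highest derivative. Its partial derivative $\sigma_l$ with respect to that highest derivative does not vanish identically along $u_l$. Take as generators the variable $y$, the derivatives of each $u_l$ up to the order of its equation, and the functions $1/\sigma_l$. Differentiating the equations shows that the algebra they generate is closed under differentiation.

If there are $s$ generators, every $Q_w$ of height at most $d$ is a polynomial in them of degree $O(2^d)$. Hence $\dim\Delta_d(x)=O(2^{(s+1)d})$. ∎

*Remark 2.* For $m=2$ and $u_1\equiv1$, a monomial from a bracket with $n$ leaves is determined by a partition of $n-1$ and the exponent of $u_2$. There are $e^{O(\sqrt n)}$ of these, as in [15]. Thus the bracket length $r$ is always at least $c(\log N)^2$.

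### B. An Asymptotically Optimal Pair

Polynomials, exponentials and logarithms all fall under the second part of Theorem VI.1. The first bound is nevertheless nearly attained by one explicit pair. For $I\subset(0,\infty)$, let

$$p_1(y)=y,\qquad p_2(y)=\log\Gamma(y+2).\tag{13}$$

Both functions are increasing and convex. Define

$$d_N=3+\min\Big\{q\ge1:\frac{2^{q(q-1)/2}}{q!}\ge N\Big\}.$$

Since $1\le q!\le q^q$, it follows that $d_N=\sqrt{2\log_2N}+O(\log\log N)$.

**Theorem VI.2.** *For the pricing functions (13):*

*(a) for any learning rates, $D(x)\le d_N$ outside a closed null subset of $\Omega$;*

*(b) if the learning rates are pairwise distinct, then $D(x)<\infty$ at every $x\in\Omega$.*

*Proof.* Write $u=p_2'$. Hölder's theorem [16] states that $\Gamma$ satisfies no nonzero algebraic differential equation with rational function coefficients. An equation for $\Gamma'/\Gamma$ would give one for $\Gamma$. Hence $u,u',u'',\dots$ are algebraically independent.

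(a) Let $F_d$ be the span of the $Q_w$ of height at most $d$. Then $F_0=\operatorname{span}\{1,u\}$ and $\{F_d,F_d\}\subset F_{d+1}$. Define two increasing families of subspaces,

$$E_d=\{a:\ a,\,ua\in F_d\},\qquad B_d=\{a:\ a,\,ua,\,u^2a\in F_d\}\subset E_d.$$

The identities

$$\{a,ub\}=u\{a,b\}+u'ab,\qquad\{ua,b\}=u\{a,b\}-u'ab,\qquad\{ua,ub\}=u^2\{a,b\}$$

show that

$$a,b\in E_d\ \Longrightarrow\ \{a,b\}\in B_{d+1}\ \text{ and }\ u'ab\in F_{d+1}.\tag{14}$$

If $a,b\in B_d$, then $a,ua,b,ub\in E_d$. Applying (14) to the pairs $(a,b)$, $(ua,b)$ and $(ua,ub)$ gives

$$a,b\in B_d\ \Longrightarrow\ u'ab\in B_{d+1}.\tag{15}$$

Thus one level of brackets can multiply two functions, up to the factor $u'$.

Let $v=\{u,u'\}\in F_2$ and $\omega=u'u'''-(u'')^2$. Direct computation gives

$$\{u',u''\}=\omega,\qquad\{u',v\}=u\omega.$$

So $\omega\in E_3$. Since $1\in E_0$ and $\{1,a\}=a'$, repeated use of (14) gives $\omega^{(j)}\in B_{j+3}$ for every $j\ge1$.

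Now take nonnegative integers $n_1,\dots,n_q$, with sum $n\ge1$, such that

$$\sum_{j=1}^qn_j2^j\le2^q.\tag{16}$$

By Kraft's inequality, there is a binary tree whose leaves carry $n_j$ copies of $\omega^{(j)}$, each at depth at most $q-j$. Applying (15) at its $n-1$ internal nodes shows that

$$(u')^{n-1}\prod_{j=1}^q(\omega^{(j)})^{n_j}\in B_{q+3}\subset F_{q+3}.\tag{17}$$

The function $\omega^{(j)}$ equals $u'u^{(j+3)}$ plus a polynomial in lower derivatives. Hence $u',\omega',\omega'',\dots$ are algebraically independent. The functions (17), together with the constant $1$, are therefore linearly independent.

Rounding coordinates down preserves (16). So the number of its nonnegative integer solutions is at least the volume of the simplex it defines. Thus

$$\dim F_{q+3}\ge\frac{2^{q(q-1)/2}}{q!}.$$

Choose brackets $w_1,\dots,w_N$ of height at most $d_N$ with linearly independent $Q_{w_j}$, and let $\nu_j$ be their numbers of leaves. For each $i$, the row vectors $\big((-k_i)^{\nu_j}Q_{w_j}(y)\big)_j$ span $\mathbb R^N$ as $y$ ranges over $I$. The points $x_1,\dots,x_N$ can thus be chosen one at a time so that these rows are independent. By (12), the analytic function $\det[Y_{w_1},\dots,Y_{w_N}]$ is not identically zero on $\Omega$. Its zero set is closed and null.

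(b) Suppose that a nonzero covector $(c_i)$ vanishes on every $\Delta_d(x)$. Bracketing $g_2$ repeatedly with $g_1$ gives $\sum_ic_ik_i^{n+1}u^{(n)}(x_i)=0$ for all $n\ge0$. Hence the meromorphic function $s\mapsto\sum_ic_ik_i\,u(x_i+k_is)$ is zero.

Its $i$th term has residue $-c_i$ at each point $s=-(x_i+2+n)/k_i$, $n\ge0$, and no other poles. The residues at each point cancel. Summing them with weights $e^{zs}$, for $\operatorname{Re}z>0$, gives

$$\sum_ic_i\,\frac{e^{-z(x_i+2)/k_i}}{1-e^{-z/k_i}}=0.$$

This identity extends meromorphically. As in the Mirsky–Newman argument for arithmetic progressions, let $k_j$ be the smallest rate with $c_j\ne0$. Only the $j$th term has a pole at $z=2\pi\sqrt{-1}\,k_j$, a contradiction. ∎

The preceding results combine into the answer to Problem 1.

**Theorem VI.3.** *Let Assumptions 1 and 2 hold.*

*(a) Take the pricing functions (13) and any learning rates. For $\hat x$ outside a null set and $x(0)$ near $\hat x$, the narrow and short mechanisms achieve, respectively,*

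$$\Lambda_{\max}=O(A^{-2/d_N}),\qquad\Lambda_{\rm avg}=O(A^{-2/3}).$$

*If the rates are distinct, these bounds hold from every compact sublevel set of $\Lambda$. In that case the second bound, and the first with some finite integer in place of $d_N$, hold for every $\hat x$.*

*(b) Take any $m\ge2$ smooth pricing functions and any learning rates. Suppose that $d=\big\lceil\sqrt{2\log_2N/(m-1)}\,\big\rceil-3$ is at least $2$. For $\hat x$ in an open dense set, and $f(\hat x)$ outside a proper subspace depending on $\hat x$, every price signal bounded by $A$ has*

$$\Lambda_{\max}\ge cA^{-2/d},\qquad\Lambda_{\rm avg}\ge cA^{-\frac23-\frac2{3d}}.$$

*Proof.* Part (a) follows from Theorems V.1 and VI.2. For (b), Theorem VI.1 shows that $\Delta_{d-1}(\hat x)$ is a proper subspace. Theorem IV.2 then applies at every $d$-regular point. ∎

### Example 2

For the pair (13), the space $F_2$ has basis $1,u,u',u'',v$. The space $F_3$ also contains

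$$u''',\quad\{1,v\},\quad\{u,v\},\quad\omega,\quad u\omega,\quad\{u'',v\}=u'\omega.$$

These eleven functions are independent, because any two differ in degree or in total number of derivatives. Since $\dim\Delta_2\le5$, the determinant argument above gives $D=3$ almost everywhere for $6\le N\le11$.

Consider Example 1 with $N=11$ and generic $\hat x$ and $b$. Static design with pricing functions fixed in advance requires eleven prices. With two time-varying prices, the optimal peak loss is $\Theta(A^{-2/3})$. Brackets of two fields with at most four leaves span at most eight dimensions. So $r\ge5$, and the classical scaling gives at best $O(A^{-1/2})$.

## VII. Conclusion

Game design with symmetric prices has been studied for price-taking players who follow gradient play, under strongly concave welfare with an inner maximum. With increasing pricing functions, a single price or nonnegative prices can hold play only at points that constant prices already make stationary. Two prices of both signs can hold it arbitrarily close to almost any social optimum, using only welfare measurements and with bounded average payments. The generic peak loss is governed by the derived length, whose best value for two prices is $(1+o(1))\sqrt{2\log_2N}$. For the average loss, the best exponent valid for all $N$ is $2/3$.

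Several questions remain. For fixed $N$, the exponent of the average loss has only been confined to an interval of width $2/(3D)$. The constants have not been optimized and may grow quickly with $N$. The effects of measurement noise, delays, discrete updates and price-anticipating players are also open.

## Appendix

*Proof of Proposition 1.* By regularity, there is a local frame $Z_1,\dots,Z_N$ with levels $0\le\ell(1)\le\dots\le\ell(N)\le d$ and the following properties. A field of level $j<d$ is a bracket of height at most $j$, and the fields of level at most $j$ span $\Delta_j$ near $\hat x$. The fields of level $d$ complete the frame arbitrarily. Vector fields act on functions as derivations.

Define coordinates $z$ near $\hat x$, and the function $h$, by

$$x=e^{z_1Z_1}\circ\dots\circ e^{z_NZ_N}(\hat x),\qquad h=\sum_a\xi(Z_a(\hat x))\,z_a.$$

The differential of $h$ at $\hat x$ is $\xi$. For any smooth $\varphi$, differentiating first in $z_1$, then in $z_2$, and so on, gives

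$$\partial_z^\beta\varphi\big|_{z=0}=Z_N^{\beta_N}\cdots Z_1^{\beta_1}\varphi(\hat x).$$

Since $h$ is linear in $z$,

$$Z_{a_k}\cdots Z_{a_1}Z_{a_0}h(\hat x)=0\quad\text{if }k\ge1\text{ and }a_0\le a_1\le\dots\le a_k.\tag{18}$$

Let $\mathfrak m^k$ denote the smooth functions that are $O(|x-\hat x|^k)$. It will be shown by induction on $k$ that

$$Z_ah\in\mathfrak m^{\min\{k,\ d-\ell(a)\}}\quad\text{for all }a.\tag{19}$$

For $k=1$, this holds because $\xi$ vanishes on $\Delta_{d-1}(\hat x)$.

Assume (19) for some $k\ge1$, and take $a_0$ with $\ell(a_0)+k<d$. Then $Z_{a_0}h\in\mathfrak m^k$. To show that it lies in $\mathfrak m^{k+1}$, it suffices to prove that

$$T=Z_{a_k}\cdots Z_{a_1}Z_{a_0}h(\hat x)$$

vanishes for all $a_1,\dots,a_k$.

For a function in $\mathfrak m^k$, a $k$-fold derivative at $\hat x$ does not depend on the order of the vector fields. So it may be assumed that $a_1\le\dots\le a_k$. If $a_0\le a_1$, then $T=0$ by (18).

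Otherwise $\ell(a_1)\le\ell(a_0)$. The bracket $[Z_{a_1},Z_{a_0}]$ then has height at most $\ell(a_0)+1\le d-k$. It is thus a smooth combination of frame fields of level at most $d-k$. By (19), $[Z_{a_1},Z_{a_0}]h\in\mathfrak m^k$, so its $(k-1)$-fold derivatives vanish at $\hat x$.

Hence $Z_{a_0}$ and $Z_{a_1}$ can be exchanged without changing $T$. The innermost index is now the smallest one. Moreover $Z_{a_1}h\in\mathfrak m^k$, so the remaining indices can be sorted. Then (18) gives $T=0$, which completes the induction.

Taking $k=d$ in (19) gives $Z_ah\in\mathfrak m^d$ for every field of level $0$. Each $g_l$ is a smooth combination of these fields, and the proposition follows. ∎
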